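\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Poly}{\mathbb P}
\newcommand{\Y}{\mathbb Y}
\newcommand{\V}{\mathbb V}
\newcommand{\Class}{\mathfrak P}
\newcommand{\Fan}{\mathfrak F}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\nv}{\mathrm v}
\newcommand{\tr}{\intercal}
\newcommand{\dH}{d_{\mathrm H}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}

\title{Universal Minkowski Classes in High Dimension:\\ A Sharp Threshold and Its Consequences for Control}
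\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many vertices a configuration-constrained template needs if its Minkowski class is to approximate every compact convex set in $\R^d$ within $\epsilon$ times its diameter, for fixed $\epsilon$ and $d\to\infty$. The answer is $2^{\Theta(d)}$ for $\sqrt2/4<\epsilon<1/2$ and $2^{\Theta(d^2)}$ for $0<\epsilon<\sqrt2/4$. The threshold $\sqrt2/4$ is the accuracy that Euclidean balls already provide. Below it, the lower bound persists even if the template may be picked from a library of size $\exp(e^{cd})$, for a small $c=c(\epsilon)>0$, and then transformed by an arbitrary affine map. In control, a fixed template needs $2^{\Theta(d^2)}$ vertices to contain a nontrivial invariant set for every rotation of one particular deadbeat linear system. The lower bounds rest on a comparison theorem for randomly rotated Gaussian measures.
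\end{abstract}

\noindent\textbf{Keywords:} Linear Systems, Polytopic Control, Convex Geometry, Curse of Dimensionality

\section{Introduction}

Many design problems for constrained linear systems ask for a convex set, such as an invariant set or the cross-section of a tube. Configuration-constrained polytopes turn these problems into convex programs~\cite{VMH,Survey}. One fixes a template polytope and moves its facets while preserving their incidences. The resulting polytopes form a Minkowski class, and their vertices depend linearly on the facet offsets. The standard control formulations attach an input vector and a block of constraints to each vertex. The number of vertices of the template is therefore a basic measure of their cost.

Houska, M\"uller, and Villanueva~\cite{HMV} recently proved that, for every dimension and accuracy, a single template can approximate all compact convex sets. They propose to compute such universal templates once and to reuse them for different systems. Their theorem does not say how large these templates must be.

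In control, one is often content with a modest accuracy but faces many states. Some exponential growth in the dimension $d$ is then unavoidable, because the Euclidean ball requires it. On the other hand, $2^{O(d)}$ vertices suffice for any single convex set. The question is whether fixing the configuration in advance costs substantially more.

This paper shows that it does. Euclidean balls approximate every compact convex set within $\sqrt2/4\approx0.354$ times its diameter. We prove that templates with $2^{o(d^2)}$ vertices have, asymptotically, no better worst-case guarantee, whereas $2^{O(d^2)}$ vertices suffice for every fixed accuracy. Thus, an accuracy of $36\%$ costs $2^{\Theta(d)}$ vertices, while accuracies of $35\%$ and $1\%$ both cost $2^{\Theta(d^2)}$.

\subsection{Background and Related Work}

The classes studied here are the closed type cones of McMullen~\cite{McMullen}, which were brought to tube model predictive control in~\cite{VMH}. The closest earlier work is~\cite{HMV}. Besides the existence theorem, it bounds the number of facets of a configuration enclosure of $n$ normals by $2n^{(d-1)^2}$, which is $2^{O(d^3)}$ for $n=2^{O(d)}$. It gives no lower bound for universal templates, and it asks about the structure of the convex bodies that are hardest for a given template.

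Choosing a separate polytope for each high-dimensional body is a classical subject; see~\cite{Barvinok,HuangRudelson,Milo} for upper and lower bounds. At fixed Hausdorff accuracy, arguments about a single body cannot yield more than $2^{\Omega(d)}$ vertices, and we know of no earlier bound beyond this for templates in our regime. Rieger~\cite{Rieger} parameterizes approximating polytopes by polyhedral cones, which have size $2^{O(d)}$ at fixed accuracy. His families are in general not closed under Minkowski addition. Remark~\ref{rem:closed} shows that they cannot be.

Other obstructions are known in fixed dimension. Chon\'e and Le Meur~\cite{ChoneLeMeur} showed that convex piecewise linear functions on common meshes fail to be dense, because the meshes offer too few edge directions. Ahmadi and Jungers~\cite{AhmadiJungers} showed that stable switched systems can require polytopic Lyapunov functions with arbitrarily many facets. Our results allow arbitrary templates, and our control example is a single matrix with spectral radius zero. Finally, vertex conditions are not easily avoided, since verifying control invariance from a facet representation is coNP-complete~\cite{VH}.

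The proofs use several known ideas: the refinement of normal fans by zonotopes~\cite{GritzmannSturmfels,OnnRothblum}, Lindeberg's replacement method~\cite{Lindeberg}, Gluskin's combination of a random convex hull with a discretization of all linear maps~\cite{Gluskin}, and Johnson--Lindenstrauss embeddings~\cite{Achlioptas}.

\subsection{Contributions and Scope}

The main result is the threshold in Theorem~\ref{thm:threshold}. Theorem~\ref{thm:library} extends its quadratic lower bound to doubly exponential libraries of templates combined with arbitrary affine maps. The technical core is Theorem~\ref{thm:comparison}. It says that the support functions in the class of a small template react to a randomly rotated Gaussian covariance essentially only through its trace.

Section~\ref{sec:applications} contains two applications. Theorem~\ref{thm:invariance} shows that a small template contains no nontrivial control invariant set for most rotations of a bounded linear system that satisfies a Frobenius-norm condition. Theorem~\ref{thm:simple} shows that, at fixed accuracy, $(Nd)^{O(d)}$ vertices suffice if the target sets have at most $N$ vertices. This yields templates whose adversarial bodies must have dimension proportional to $d$ and exponentially many extreme points.

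All lower bounds are asymptotic. Their constants are not optimized and carry no information for small $d$. The bounds count vertices rather than facets, and they do not exclude small templates that are designed for one given system.

\subsection{Notation}

We write $\mathfrak C^d$ for the nonempty compact convex subsets of $\R^d$, $\B$ for the Euclidean unit ball, and $h_\Y(u)=\max_{y\in\Y}u^\tr y$ for the support function. The Hausdorff distance is $\dH(\mathbb X,\Y)=\max_{\|u\|=1}|h_{\mathbb X}(u)-h_\Y(u)|$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_{\mathrm F}$ the Frobenius norm. A random rotation is Haar distributed on $\mathrm{SO}(d)$, and $Z$ is a standard Gaussian vector. We use the following standard facts~\cite{Ball,Vershynin}.

\begin{itemize}
\item[(F1)] Every subset of $\B\subseteq\R^k$ contains an $\eta$-net with at most $(1+2/\eta)^k$ points. If $x,y$ range over a $\frac14$-net of the unit sphere, then $\|M\|\le2\max x^\tr My$ for $M\in\R^{k\times k}$, and $\|M\|\le2\max|x^\tr Mx|$ if $M$ is symmetric.
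\item[(F2)] Let $w$ be uniform on the unit sphere of $\R^d$ and $t\ge0$. Then $\Prob[w_1\ge t]\le e^{-dt^2/2}$. For $1$-Lipschitz $f$, we have $\Prob[|f(w)-\E f(w)|\ge t]\le2e^{-c'dt^2}$ with an absolute $c'>0$. Moreover, $\Prob[\|Z\|\ge\sqrt d+t]\le e^{-t^2/2}$.
\item[(F3)] If $h$ is convex and $1$-Lipschitz and $0\preceq\Sigma\preceq\Sigma'$, then
\[
0\ \le\ \E\,h(a+\Sigma'^{1/2}Z)-\E\,h(a+\Sigma^{1/2}Z)\ \le\ \sqrt{\Tr(\Sigma'-\Sigma)}.
\]
This follows by adding an independent centered Gaussian vector with covariance $\Sigma'-\Sigma$.
\end{itemize}

\section{Templates}

This section describes configuration-constrained polytopes through their support functions.

\subsection{Configuration-Constrained Polytopes}

A \emph{template} is a nonempty polytope $\Q\subseteq\R^d$. Its number of vertices is denoted by $\nv(\Q)$. The normal cones at the vertices are full-dimensional, have disjoint interiors, and cover $\R^d$.

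\begin{definition}
The class $\Class(\Q)$ consists of all $\Poly\in\mathfrak C^d$ for which $h_\Poly$ is linear on the normal cone of every vertex of $\Q$. Its worst-case error is
\[
\gamma(\Q)\ :=\ \sup_{\Y\in\mathfrak C^d,\ \diam(\Y)>0}\ \ \inf_{\Poly\in\Class(\Q)}\ \frac{\dH(\Y,\Poly)}{\diam(\Y)}.
\]
\end{definition}

This class contains $\Q$ and is closed under translation, nonnegative scaling, and Minkowski addition. Its members are polytopes with at most $\nv(\Q)$ vertices.

To compare with~\cite{HMV}, write $\Q=\Poly(A,b):=\{x\mid Ax\le b\}$, where $A\in\R^{n\times d}$ has nonzero rows and each inequality is active somewhere on $\Q$. The configuration cone $\mathbb K(A,b)$ consists of all $c\in\R^n$ such that every set of rows that is jointly active at a point of $\Poly(A,b)$ is also jointly active at a point of $\Poly(A,c)$. It is a closed convex cone~\cite{HMV}.

\begin{lemma}\label{lem:equivalence}
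We have $\Class(\Q)=\{\Poly(A,c)\mid c\in\mathbb K(A,b)\}$. For each $u\in\R^d$, the map $c\mapsto h_{\Poly(A,c)}(u)$ is linear on $\mathbb K(A,b)$, and it equals $c_i$ for $u=A_i^\tr$.
\end{lemma}

\begin{proof}
The normal cone of a vertex with active set $\mathbb I$ consists of the vectors $u=\sum_{i\in\mathbb I}\lambda_iA_i^\tr$ with $\lambda\ge0$. If $c\in\mathbb K(A,b)$, these rows are active at a point of $\Poly(A,c)$, so that $h_{\Poly(A,c)}(u)=\sum_{i\in\mathbb I}\lambda_ic_i$. This proves one inclusion and the second statement.

Conversely, let $\Poly\in\Class(\Q)$ and put $c_i=h_\Poly(A_i^\tr)$, so that $\Poly\subseteq\Poly(A,c)$. On the above cone, $h_\Poly(u)=u^\tr x$ for some $x\in\Poly$, and hence $A_ix=c_i$ for $i\in\mathbb I$. Every nonempty face of $\Q$ contains a vertex, so $c\in\mathbb K(A,b)$. The first part then gives $h_{\Poly(A,c)}=h_\Poly$.
\end{proof}

Thus, $\gamma(\Q)\le\epsilon$ means that the class is $\epsilon$-dense in $\mathfrak C^d$ in the sense of~\cite{HMV}.

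\begin{remark}\label{rem:closed}
Our lower bounds apply to every family of polytopes that is closed under Minkowski addition and whose members have at most $\nu$ vertices. Indeed, let $\Q$ be a member with the most vertices, and let $\Poly$ be any member. The vertex normal cones of $\Poly+\Q$ subdivide those of $\Q$ and are no more numerous. They therefore coincide, and $\Poly\in\Class(\Q)$.
\end{remark}

\subsection{Zonotopal Templates}

The following observation is well known~\cite{GritzmannSturmfels,OnnRothblum}.

\begin{lemma}\label{lem:zonotope}
Let $\mathbb D\subseteq\R^d$ be finite with $0\in\mathbb D$, and let $\Q=\sum_{e\in\mathbb D}\conv(0,e)$. Then $\nv(\Q)\le|\mathbb D|^d$, and $\conv(\mathbb S)\in\Class(\Q)$ for every nonempty $\mathbb S$ with $\mathbb S-\mathbb S\subseteq\mathbb D$.
\end{lemma}

\begin{proof}
The vertex normal cones of $\Q$ are the chambers of the hyperplanes $e^\perp$, $e\in\mathbb D\setminus\{0\}$. There are at most $\sum_{i\le d}\binom{|\mathbb D|-1}{i}\le|\mathbb D|^d$ of them. The ordering of the numbers $u^\tr x$, $x\in\mathbb S$, is constant on each open chamber.
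\end{proof}

\section{The Size of Universal Templates}

Let $\nv^\star(d,\epsilon)$ be the least number of vertices of a template $\Q\subseteq\R^d$ with $\gamma(\Q)\le\epsilon$. The main result reads as follows.

\begin{theorem}\label{thm:threshold}
For fixed $\epsilon$ and $d\to\infty$, with implied constants depending on $\epsilon$,
\[
\log\nv^\star(d,\epsilon)\ =\
\begin{cases}
\Theta(d^2)&\text{if }\ 0<\epsilon<\sqrt2/4,\\
\Theta(d)&\text{if }\ \sqrt2/4<\epsilon<1/2.
\end{cases}
\]
\end{theorem}

One might hope to escape the quadratic exponent by storing many templates, or by adapting the coordinates to the target set. The next theorem rules out both remedies, even in combination.

\begin{theorem}\label{thm:library}
For every $0<\epsilon<\sqrt2/4$ there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, and let $\mathfrak L$ be a family of at most $\exp(e^{cd})$ templates in $\R^d$, each with at most $e^{cd^2}$ vertices. Then there is a set $\Y\in\mathfrak C^d$ with $\diam(\Y)>0$ such that
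\[
\dH(\Y,\,T\Poly+t)\ >\ \epsilon\diam(\Y)
\]
for all $\Q\in\mathfrak L$, $\Poly\in\Class(\Q)$, $T\in\R^{d\times d}$, and $t\in\R^d$.
\end{theorem}

Both size restrictions are optimal up to the value of $c$; see Remark~\ref{rem:optimal}. The two theorems are proved in Sections~\ref{sec:proof2} and~\ref{sec:proof1}.

\subsection{Outline of the Main Technical Idea}

Consider a fan with $e^{cd^2}$ cones, where $c$ is small. By a volume argument, a typical cone cannot be exponentially thin in more than a small fraction of the $d$ directions. Consequently, near a typical point and at an exponentially small scale, all support functions in the class essentially vary along the same subspace of small dimension.

On a fixed subspace of small dimension, a randomly rotated covariance matrix is nearly a multiple of the identity. A tiny anisotropic Gaussian step can therefore be exchanged for an isotropic one without the class noticing. Repeating this exchange shows that the class cannot distinguish a randomly rotated vector $X$ from $-X$, provided that $X$ is built from a bounded number of Gaussian martingale steps. We choose $X$ so that almost all of its length lies in its positive coordinates. The positive part of the unit ball distinguishes $X$ from $-X$ almost perfectly, and so it cannot be approximated.

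The delicate point is that support functions bend only on the walls of the fan. A step of length $\sigma$ can meet a wall with probability of order $\sigma$, so the points near walls cannot be discarded. We need an exceptional set whose measure is much smaller than $\sigma$.

\section{Gaussian Comparison}

This section proves the comparison theorem and derives the main results. To handle affine images later, we allow the cones to leave small gaps.

\begin{definition}
A \emph{partial fan} in $\R^d$ is a finite family $\Fan$ of closed convex cones with pairwise disjoint interiors whose union misses at most a fraction $e^{-d}$ of the volume of $\B$. We write $\mathcal H(\Fan)$ for the set of convex $1$-Lipschitz functions on $\R^d$ that are affine on every cone of $\Fan$.
\end{definition}

\subsection{Flat Discs in Convex Cones}

In the first lemma, the exceptional volume is of smaller order than the radius of the disc.

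\begin{lemma}\label{lem:disc}
Let $\mathbb X\in\mathfrak C^d$ contain $\B$, and let $0<\tau<1$. Outside a subset of volume at most $d^2\tau^2\vol(\mathbb X)$, every point of $\mathbb X$ is the center of a $(d-1)$-dimensional disc of radius $\tau^{3/2}$ contained in $\mathbb X$.
\end{lemma}

\begin{proof}
Put $\mathbb X_t=\{x\mid x+t\B\subseteq\mathbb X\}$ and $\mathbb X'=\mathbb X_\tau+\tau(1-\tau)\B\subseteq\mathbb X$. Let $S$ denote surface area, which is monotone on convex bodies~\cite{Schneider}. Since $\B\subseteq\mathbb X$, we have $(1-\tau)\mathbb X\subseteq\mathbb X_\tau$ and $S(\mathbb X)\le d\vol(\mathbb X)$. The coarea formula and Steiner's formula give
\begin{align*}
\vol(\mathbb X)-\vol(\mathbb X_\tau)&=\int_0^\tau S(\mathbb X_t)\,\mathrm dt\ \le\ \tau S(\mathbb X),\\
\vol(\mathbb X')-\vol(\mathbb X_\tau)&\ge\tau(1-\tau)S(\mathbb X_\tau)\ \ge\ \tau(1-\tau)^dS(\mathbb X).
\end{align*}
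Hence $\vol(\mathbb X\setminus\mathbb X')\le d\tau^2S(\mathbb X)\le d^2\tau^2\vol(\mathbb X)$.

Write $y\in\mathbb X'$ as $y=x+w$ with $x\in\mathbb X_\tau$ and $\|w\|\le\tau(1-\tau)$. If $z\perp w$ and $\|z\|^2\le\tau^3$, then $\|w+z\|^2\le\tau^2(1-\tau)^2+\tau^3\le\tau^2$. Thus $y+z\in\mathbb X$.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $\Fan$ be a partial fan, $0<r<1$, and $j\in\{1,\dots,d-1\}$. For every unit vector $x$ outside a set of normalized spherical measure at most
\[
e^{-d}+d^2r^8+|\Fan|\,(2d^{3/2}r)^j,
\]
there is a $j$-dimensional subspace $\V(x)\subseteq x^\perp$ such that $x+\frac12r^7(\B\cap\V(x)^\perp)$ lies in a single cone of $\Fan$. The map $x\mapsto\V(x)$ can be chosen measurable.
\end{lemma}

\begin{proof}
Let $y$ be uniform in $\B$ and $x=y/\|y\|$. For a full-dimensional cone $\mathbb C\in\Fan$, John's theorem~\cite{Ball} provides a point $z$ and a centered ellipsoid $\mathbb E$ with
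\[
z+\mathbb E\ \subseteq\ \mathbb C\cap\B\ \subseteq\ z+d\,\mathbb E.
\]
Call $\mathbb C$ thin if $\mathbb E$ has at least $j$ semiaxes shorter than $r$. In this case, a $j$-dimensional orthogonal projection of $\mathbb C\cap\B$ lies in a cube of side length $2dr$. The volumes $\kappa_i$ of the $i$-dimensional unit balls satisfy $\kappa_{i-1}/\kappa_i\le\sqrt i$, so the $j$-dimensional marginals of $y$ have density at most $d^{j/2}$. Thus, $y$ lies in a thin cone with probability at most $|\Fan|(2d^{3/2}r)^j$.

If $\mathbb C$ is not thin, then $\mathbb E\supseteq r(\B\cap\mathbb L)$ for a subspace $\mathbb L$ of codimension at most $j-1$. Apply Lemma~\ref{lem:disc} with $\tau=r^4$ in coordinates in which $z+\mathbb E$ is the unit ball. For all $y\in\mathbb C\cap\B$ outside a fraction $d^2r^8$, there is a linear hyperplane $\mathbb H$ with $y+r^6(\mathbb E\cap\mathbb H)\subseteq\mathbb C$. Since $\mathbb C$ is a cone and $\|y\|\le1$,
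\[
x+r^7(\B\cap\mathbb L\cap\mathbb H)\ \subseteq\ \mathbb C.
\]
Choose a subspace $\mathbb L'\subseteq\mathbb L\cap\mathbb H\cap x^\perp$ of dimension $d-j-1$, and put $\V=(\mathbb L'+\R x)^\perp$. If $w\in\mathbb L'$ and $\|w+tx\|\le r^7/2$, then $1+t\ge1/2$, and therefore $x+w+tx=(1+t)(x+w/(1+t))\in\mathbb C$.

Adding the exceptional probabilities and the uncovered fraction $e^{-d}$ gives the bound. The admissible pairs $(x,\V)$ form a compact set, so a measurable selection exists.
\end{proof}

The next lemma shows that, near a flat disc, only the covariance transversal to the disc matters.

\begin{lemma}\label{lem:step}
Let $\V$ be a subspace, and let $h$ be convex, $1$-Lipschitz, and affine on $x+\rho(\B\cap\V^\perp)$. Let $0<\theta<1$ and $0<\sigma\le\theta\rho/(2d)$. Let $Y_0,Y_1$ be centered Gaussian vectors with covariances $S_0,S_1\preceq\sigma^2I$ such that
\[
w^\tr S_0w\ \le\ (1-\theta)^4\,w^\tr S_1w\qquad\text{for all }w\in\V.
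\]
Then $\E\,h(x+Y_0)\le\E\,h(x+Y_1)+4\sigma e^{-d^2/2}$.
\end{lemma}

\begin{proof}
Let $p$ be a subgradient of $h$ at $x$, and put $\varphi(z)=h(x+z)-h(x)-p^\tr z$. This function is convex, nonnegative, and $2$-Lipschitz. It is affine on $\rho(\B\cap\V^\perp)$ and zero at the center, so it vanishes on this disc. Hence $\varphi(z)\le2(\|z\|-\rho)_+$ for $z\in\V^\perp$.

Write $z=z'+z''$ with $z'\in\V$ and $z''\in\V^\perp$. Convexity and nonnegativity, applied to
\[
z=(1-\theta)\frac{z'}{1-\theta}+\theta\,\frac{z''}{\theta}
\qquad\text{and}\qquad
(1-\theta)z'=(1-\theta)z+\theta\,\frac{(\theta-1)z''}{\theta},
\]
yield
\[
\varphi(z)\le\varphi\Bigl(\frac{z'}{1-\theta}\Bigr)+2(\|z\|-\theta\rho)_+,
\qquad
\varphi\bigl((1-\theta)z'\bigr)\le\varphi(z)+2(\|z\|-\theta\rho)_+.
\]
Use the first inequality for $Y_0$ and the second for $Y_1$. They are linked by
\[
\E\,\varphi\bigl(Y_0'/(1-\theta)\bigr)\ \le\ \E\,\varphi\bigl((1-\theta)Y_1'\bigr),
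\]
which follows from the covariance assumption and (F3). Finally, (F2) gives
\[
\E(\|Y_i\|-\theta\rho)_+\ \le\ \sigma\,\E(\|Z\|-2d)_+\ \le\ \sigma\int_d^\infty e^{-t^2/2}\,\mathrm dt\ \le\ \sigma e^{-d^2/2}.
\]
Since $\E\,p^\tr Y_i=0$, the claim follows.
\end{proof}

\subsection{The Comparison Theorem}

For a partial fan $\Fan$, a rotation $U$, and integrable random vectors $X,X'$, define
\[
\Phi_U(X,X')\ :=\ \sup_{h\in\mathcal H(\Fan)}\bigl(\E\,h(UX)-\E\,h(UX')\bigr),
\]
where $U$ is held fixed in the expectations. This quantity depends only on the laws of $X$ and $X'$. It is nonnegative, continuous in $U$, and satisfies the triangle inequality. Note that $h$ is chosen after $U$.

\begin{theorem}\label{thm:comparison}
There is an absolute constant $c_0>0$ with the following property. Let $d\ge2$ and $0<\delta\le1$ satisfy $s:=c_0\delta^2d\ge\log d$, and let $\Fan$ be a partial fan in $\R^d$ with $|\Fan|\le e^{s^2}$. Let $X_0,X_1$ be Gaussian vectors with a common mean $a$ and covariances $0\preceq\Sigma_0,\Sigma_1\preceq I$, and let $U$ be a random rotation.
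\begin{enumerate}
\item[(i)] If $\Tr\Sigma_1\ge\Tr\Sigma_0+\delta d$, then $\E_U\Phi_U(X_0,X_1)\le e^{-s}$.
\item[(ii)] In general, $\E_U\Phi_U(X_0,X_1)\le1+\sqrt{\delta d+|\Tr\Sigma_0-\Tr\Sigma_1|}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with (i). Since $d\ge\delta^2d=s/c_0$ and $s\ge\log d\ge\log2$, a small $c_0$ makes $d$, $\delta^2d$, and $s$ larger than any given constant. By (F3), we may replace $\Sigma_0$ with $\Sigma_0+\frac\delta2(I-\Sigma_0)$. After this replacement,
\[
\Tr\Sigma_0\ge\delta d/2\qquad\text{and}\qquad\Tr\Sigma_1\ge\Tr\Sigma_0+\delta d/2.
\]
Put $\theta=\delta/16$ and $D=(1-\theta)^4\Sigma_1-\Sigma_0$. Then $\|D\|\le1$ and $\Tr D\ge\delta d/4$. Further, put
\[
r=e^{-6s},\qquad j=\lceil s\rceil,\qquad\rho=\frac{r^7}{2},\qquad m=\Bigl\lceil\frac{2d}{\theta\rho}\Bigr\rceil^2,\qquad\sigma=\frac1{\sqrt m}.
\]
Because $1/\delta\le\sqrt d$, we have $\sqrt m\le65\,d^{3/2}r^{-7}$.

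\emph{Step 1: Replacement.} Let $Y_i\sim\mathcal N(0,\Sigma_i/m)$ and $\xi_l\sim\mathcal N\bigl(a,\frac{l-1}m\Sigma_0+\frac{m-l}m\Sigma_1\bigr)$ be independent of each other and of $U$. For every $U$ and $h$, telescoping gives
\begin{equation}\label{eq:telescope}
\E\,h(UX_0)-\E\,h(UX_1)\ =\ \sum_{l=1}^m\E\bigl[h(U\xi_l+UY_0)-h(U\xi_l+UY_1)\bigr].
\end{equation}
Call a pair $(U,\xi)$ regular if
\begin{enumerate}
\item[(a)] $\|\xi\|\ge1$,
\item[(b)] the unit vector $x=U\xi/\|\xi\|$ is not exceptional in Lemma~\ref{lem:flat}, and
\item[(c)] $w^\tr Dw\ge0$ for all $w\in U^\tr\V(x)$.
\end{enumerate}
These conditions do not involve $h$. For a regular pair, the disc $U\xi+\rho(\B\cap\V(x)^\perp)$ lies in one cone, and Lemma~\ref{lem:step} applies to $UY_0$ and $UY_1$. Given $\xi_l=\xi$, the $l$-th term of~\eqref{eq:telescope} is then at most $4\sigma e^{-d^2/2}$ for every $h\in\mathcal H(\Fan)$. For any other pair, it is at most $\E\|Y_0\|+\E\|Y_1\|\le2\sigma\sqrt d$. Consequently,
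\begin{equation}\label{eq:total}
\E_U\Phi_U(X_0,X_1)\ \le\ \sqrt m\,\bigl(4e^{-d^2/2}+2\sqrt d\,p\bigr),
\qquad p:=\max_l\Prob[(U,\xi_l)\text{ is not regular}].
\end{equation}

\emph{Step 2: Irregular pairs.} The covariance of $\xi_l$ has eigenvalues $\lambda_i\in[0,1]$ with sum at least $\delta d/2$. Hence (a) fails with probability at most
\[
e\cdot\E\,e^{-\|\xi_l\|^2}\ \le\ e\prod_i(1+2\lambda_i)^{-1/2}\ \le\ e^{1-\delta d/4}.
\]
Now fix $\xi\ne0$. The vector $x$ is uniform on the sphere, and $2d^{3/2}r\le e^{-4s}$. By Lemma~\ref{lem:flat}, condition (b) fails with probability at most $e^{-d}+d^2r^8+e^{-3s^2}$.

Multiplying $U$ from the right by a rotation that fixes $\xi$ changes neither $x$ nor the law of $U$. Therefore, given a non-exceptional $x$, the space $U^\tr\V(x)$ is a uniformly distributed $j$-dimensional subspace of $\xi^\perp$. For a uniform unit vector $w\in\xi^\perp$, the $2$-Lipschitz function $w^\tr Dw$ has mean
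\[
\mu\ \ge\ \frac{\Tr D-1}{d-1}\ \ge\ \frac\delta8.
\]
Apply (F2) at the at most $9^j$ points of a $\frac14$-net of the unit sphere of the random subspace. Except with probability $2\cdot9^je^{-c_1\delta^2d}$, where $c_1>0$ is absolute, we have $|w^\tr Dw-\mu|\le\delta/16$ on the net. By (F1), we then have $|w^\tr Dw-\mu|\le\delta/8$ for all unit vectors of the subspace, which implies (c).

\emph{Step 3: Summation.} Recall that $d\ge\delta d\ge\delta^2d=s/c_0$. For small $c_0$, each of the numbers
\[
e^{1-\delta d/4},\qquad e^{-d},\qquad e^{-3s^2},\qquad2\cdot9^je^{-c_1\delta^2d},\qquad e^{-d^2/2}
\]
is at most $e^{-48s}=r^8$. Thus $p\le(d^2+4)r^8$, and~\eqref{eq:total} gives
\[
\E_U\Phi_U(X_0,X_1)\ \le\ 65\,d^{3/2}r^{-7}\cdot3d^{5/2}r^8\ \le\ d^5e^{-6s}\ \le\ e^{-s}.
\]

For (ii), put $t=\delta d+|\Tr\Sigma_0-\Tr\Sigma_1|$. If $\Tr\Sigma_0\le t$, then (F3) gives
\[
\E\,h(UX_0)\ \le\ h(Ua)+\sqrt t\ \le\ \E\,h(UX_1)+\sqrt t.
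\]
Otherwise, replace $\Sigma_0$ with its multiple of trace $\Tr\Sigma_0-t$. By (F3), this lowers $\E\,h(UX_0)$ by at most $\sqrt t$, and (i) applies to the new pair.
\end{proof}

\subsection{A Hard Convex Body}

Let $\mathbb O_d=\{x\in\R^d\mid x\ge0,\ \|x\|\le1\}$. For $d\ge2$, its diameter is $\sqrt2$. Its support function is $\|u_+\|$, where $u_+$ and $u_-$ denote the componentwise positive and negative parts of $u$.

\begin{proposition}\label{prop:orthant}
For every $0<\beta<1/2$ there is $c_\beta>0$ such that the following holds for all sufficiently large $d$ and every partial fan $\Fan$ in $\R^d$ with $|\Fan|\le e^{c_\beta d^2}$. With probability at least $1/2$ over a random rotation $U$, every $\Poly\in\mathfrak C^d$ whose support function is linear on the cones of $\Fan$ satisfies $\dH(\Poly,U\mathbb O_d)>\beta$.
\end{proposition}

\begin{proof}
Let $(S_l)_{l\ge0}$ be a random walk with $S_0=0$ and standard Gaussian steps. Let $\tau$ be the first time at which it is negative, and put $q_l=\Prob[\tau\ge l]$. Then $\sum_{l\ge1}q_l=\E\tau=\infty$, since otherwise Wald's identity would give $\E S_\tau=0$. We can therefore fix $m=m(\beta)$ such that $v:=q_1+\dots+q_m$ satisfies
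\begin{equation}\label{eq:v}
\sqrt{v-1}-1-2\beta\sqrt v\ \ge\ 3.
\end{equation}
The stopped walk $\zeta=S_{\min(m,\tau)}$ has $\E\zeta^2=v$. Given $\tau=l$ and $S_{l-1}=t\ge0$, the overshoot $-S_l$ has a density proportional to $e^{-ty}e^{-y^2/2}$ on $y>0$. It is thus stochastically smaller than the modulus of a standard Gaussian. Hence $\E\zeta_-^2\le1$ and $\E\zeta_+^2\ge v-1$.

Let $X\in\R^d$ have independent coordinates distributed as $\zeta$. Then $\E\|X\|\le\sqrt{vd}$ and $\E\|X_-\|\le\sqrt d$. The law of large numbers and Fatou's lemma give $\E\|X_+\|\ge(\sqrt{v-1}-1)\sqrt d$ for large $d$. Suppose that $\Poly$ has a support function as in the statement and $\dH(\Poly,U\mathbb O_d)\le\beta$. By~\eqref{eq:v},
\[
\E\,h_\Poly(UX)-\E\,h_\Poly(-UX)\ \ge\ \E\|X_+\|-\E\|X_-\|-2\beta\,\E\|X\|\ \ge\ 2\sqrt d.
\]
Since $\Poly\subseteq2\B$, we have $h_\Poly/2\in\mathcal H(\Fan)$, and so $\Phi_U(X,-X)\ge\sqrt d$. By Markov's inequality, it suffices to prove that $\E_U\Phi_U(X,-X)\le\sqrt d/2$.

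Write $X=\sum_{l=1}^m\Pi_lZ_l$. Here, the $Z_l$ are independent standard Gaussian vectors, and $\Pi_l$ projects onto the coordinates whose walks have not stopped before step $l$. The matrix $\Pi_l$ depends only on $Z_1,\dots,Z_{l-1}$. Its trace is binomial with mean $q_ld$, so $\E|\Tr\Pi_l-q_ld|\le\sqrt d$. Define
\[
X^{(l)}\ =\ \sum_{i\le l}\Pi_iZ_i+\sum_{l<i\le m}\sqrt{q_i}\,Z_i,\qquad l\in\{0,\dots,m\}.
\]
Given all $Z_i$ with $i\ne l$, the vectors $X^{(l)}$ and $X^{(l-1)}$ are Gaussian with a common mean and covariances $\Pi_l$ and $q_lI$. Put $\delta=1/(25m^2)$ and $c_\beta=c_0^2\delta^4$. Apply Theorem~\ref{thm:comparison}(ii) conditionally. Since a supremum of averages is at most the average of the suprema,
\[
\E_U\Phi_U\bigl(X^{(l)},X^{(l-1)}\bigr)\ \le\ 1+\sqrt{\delta d+\sqrt d}.
\]
The same bound holds for the pair $(-X^{(l-1)},-X^{(l)})$. Moreover, $X^{(m)}=X$, and $X^{(0)}$ has the same law as $-X^{(0)}$. The triangle inequality yields
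\[
\E_U\Phi_U(X,-X)\ \le\ 2m\Bigl(1+\sqrt{\delta d+\sqrt d}\Bigr)\ =\ \Bigl(\frac25+o(1)\Bigr)\sqrt d.\qedhere
\]
\end{proof}

This already proves the quadratic lower bound for a single template. To defeat a whole library, we place exponentially many independent copies of the body in nearly orthogonal subspaces.

\subsection{Proof of Theorem~\ref{thm:library}}\label{sec:proof2}

Choose $\eta>0$ with $\beta:=\epsilon\sqrt{2+2\eta}+\eta<1/2$, and put
\[
\alpha=\frac{\eta^2}{64},\qquad k=\lfloor\alpha d\rfloor,\qquad M=\lfloor e^{\alpha d}\rfloor,\qquad c=\min\Bigl\{\frac\alpha2,\frac{c_\beta\alpha^2}4\Bigr\}.
\]
Throughout, $d$ is large. In particular, $cd^2\le c_\beta k^2$.

\emph{Step 1: A random target.} There are isometric embeddings $J_1,\dots,J_M\in\R^{d\times k}$ with $\|J_i^\tr J_l\|\le\eta$ for all $i\ne l$. Indeed, by (F1) and (F2), independent uniformly random embeddings fail with probability at most $M^2\,81^ke^{-\eta^2d/8}<1$. Fix such embeddings, take independent random rotations $U_1,\dots,U_M$ of $\R^k$, and define
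\[
\Y\ =\ \conv\Bigl(\,\bigcup_{i=1}^MJ_iU_i\mathbb O_k\Bigr).
\]
Any two points of the union lie in $\B$ and have inner product at least $-\eta$. Hence $0<\diam(\Y)\le\sqrt{2+2\eta}$. Since $0\in\mathbb O_k$, we also have $U_i\mathbb O_k\subseteq J_i^\tr\Y\subseteq U_i\mathbb O_k+\eta\B$. Therefore, $\dH(\Y,T\Poly+t)\le\epsilon\diam(\Y)$ implies
\begin{equation}\label{eq:all}
\dH\bigl(J_i^\tr(T\Poly+t),\,U_i\mathbb O_k\bigr)\ \le\ \beta\qquad\text{for all }i\in\{1,\dots,M\}.
\end{equation}

\emph{Step 2: Finitely many types of matrices.} Fix $\Q\in\mathfrak L$ with vertices $z_1,\dots,z_\nu$, and put
\[
y_{iab}(T)=J_i^\tr T(z_a-z_b)\in\R^k,\qquad\Lambda=\lceil\nu^2ke^k\rceil.
\]
For each of the vectors $y=y_{iab}(T)$, record the signs of all expressions $py_l-qy_{l'}$ with $l,l'\in\{1,\dots,k\}$ and integers $|p|,|q|\le\Lambda$. Call the complete list of signs the type of $T$. It is the sign pattern of $H\le M\nu^2k^2(2\Lambda+1)^2=e^{O(d^2)}$ linear forms on $\R^{d\times d}$. The number of types is thus at most the number of faces of an arrangement of $H$ hyperplanes in dimension $d^2$, which is at most
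\[
\sum_{l\le d^2}2^l\binom Hl\ \le\ (2H+1)^{d^2}\ =\ e^{O(d^4)}.
\]
The type determines whether $y=0$. If $y\ne0$, it determines the index and sign of a coordinate of largest modulus, and then each coordinate of $\bar y=y/\|y\|_\infty$ up to $1/\Lambda$.

\emph{Step 3: One partial fan for each type and subspace.} Fix an index $i$, the set $\mathcal T$ of all matrices of one type, and $T_0\in\mathcal T$. Put
\[
\mathbb C_a(T)=\{u\in\R^k\mid u^\tr y_{iab}(T)\ge0\text{ for all }b\},\qquad\mathbb C_a=\bigcap_{T\in\mathcal T}\mathbb C_a(T).
\]
The map $u\mapsto T^\tr J_iu$ sends $\mathbb C_a(T)$ into the normal cone of $\Q$ at $z_a$. Hence the support function of $J_i^\tr(T\Poly+t)$ is linear on $\mathbb C_a$ for all $T\in\mathcal T$, $\Poly\in\Class(\Q)$, and $t\in\R^d$.

For each vertex of $J_i^\tr T_0\Q$, select one index $a$ such that $z_a$ is mapped to it. The selected cones $\mathbb C_a(T_0)$ are the vertex normal cones of this polytope. Let $\Fan_i$ consist of their subcones $\mathbb C_a$, which have disjoint interiors.

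Suppose that $u\in\B$ lies in $\mathbb C_a(T_0)$ but not in $\mathbb C_a$. Then there are $b$ and $T\in\mathcal T$ with $u^\tr\bar y_{iab}(T)<0\le u^\tr\bar y_{iab}(T_0)$, and so
\[
0\ \le\ u^\tr\bar y_{iab}(T_0)\ \le\ \sqrt k/\Lambda.
\]
Since $\|\bar y_{iab}(T_0)\|\ge1$, this slab occupies at most a fraction $k/\Lambda$ of $\B$. There are at most $\nu^2$ such slabs, and $\nu^2k/\Lambda\le e^{-k}$. Thus $\Fan_i$ is a partial fan in $\R^k$ with at most $e^{c_\beta k^2}$ cones.

\emph{Step 4: Union bound.} The partial fans do not depend on $U_1,\dots,U_M$. Fix $\Q$ and $\mathcal T$. By Proposition~\ref{prop:orthant} and independence, outside an event of probability at most $2^{-M}$, no choice of $T\in\mathcal T$, $\Poly\in\Class(\Q)$, and $t$ satisfies~\eqref{eq:all}. The total probability of these events is at most
\[
\exp(e^{cd})\cdot e^{O(d^4)}\cdot2^{-M}\ <\ 1.
\]
Some realization of $\Y$ therefore has the required property.\qed

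\subsection{Proof of Theorem~\ref{thm:threshold}}\label{sec:proof1}

Let $\epsilon<\sqrt2/4$. The lower bound is a special case of Theorem~\ref{thm:library}. For the upper bound, let $\mathbb S$ be an $\epsilon$-net of $\B$ with at most $(3/\epsilon)^d$ points, and apply Lemma~\ref{lem:zonotope} to $\mathbb D=\mathbb S-\mathbb S$. After translation and scaling, a target $\Y$ has diameter one and lies in $\B$. The convex hull of $\mathbb S\cap(\Y+\epsilon\B)$ belongs to the class and is within distance $\epsilon$ of $\Y$. Thus
\begin{equation}\label{eq:upper}
\nv^\star(d,\epsilon)\ \le\ (3/\epsilon)^{2d^2}.
\end{equation}

Now let $\sqrt2/4<\epsilon<1/2$ and $\eta=\epsilon-\sqrt2/4$. Let $\Q$ be the convex hull of an $\eta$-net of $\B$ with at most $(3/\eta)^d$ points. By Jung's theorem, a set $\Y\in\mathfrak C^d$ of diameter one has circumradius $R\le1/\sqrt2$. Its circumcenter $z$ lies in $\Y$, so $0\le h_{\Y-z}\le R$ on the unit sphere. It follows that $\dH(\Y,z+\frac R2\B)\le\sqrt2/4$ and $\dH(\Y,z+\frac R2\Q)\le\epsilon$.

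Conversely, a polytope $\Poly$ with $\dH(\Poly,\B)\le2\epsilon$ lies in $2\B$ and satisfies $h_\Poly\ge1-2\epsilon$ on the unit sphere. The caps $\{u\mid u^\tr x\ge1-2\epsilon\}$ of its vertices $x$ thus cover the sphere. By (F2), there are at least $\exp(d(1-2\epsilon)^2/8)$ vertices.\qed

\begin{remark}\label{rem:optimal}
By~\eqref{eq:upper}, one template with $e^{O(d^2)}$ vertices approximates all targets. So does the library of the convex hulls of all nonempty subsets of $\mathbb S$, which consists of $\exp(e^{O(d)})$ templates with $e^{O(d)}$ vertices each. Theorem~\ref{thm:library} shows that, up to constants in the exponents, one of these two costs must be paid.
\end{remark}

\section{Applications of the Comparison Theorem}\label{sec:applications}

This section first treats invariant sets, where no approximation accuracy is prescribed. It then turns to the question in~\cite{HMV} about adversarial convex bodies.

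\subsection{Control Invariant Sets}

Consider the system $x^+=Fx+Gu+w$. Every robust control invariant set $\Poly$, for any input constraints and any nonempty disturbance set, satisfies
\begin{equation}\label{eq:invariance}
F\Poly+w\ \subseteq\ \Poly+\operatorname{Im}(G)\qquad\text{for some }w\in\R^d.
\end{equation}
We show that even this weak condition typically fails throughout the class of a small template. Let $\Pi$ denote the orthogonal projector onto $\operatorname{Im}(G)^\perp$.

\begin{theorem}\label{thm:invariance}
For all $\kappa\ge1$ and $\omega>0$ there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, let $\Q\subseteq\R^d$ be a template with $\nv(\Q)\le e^{cd^2}$, and let $(F,G)$ satisfy
\[
\|F\|\le\kappa\qquad\text{and}\qquad\|\Pi F\|_{\mathrm F}^2\ \ge\ \rank\Pi+\omega d.
\]
Then, with probability at least $1-e^{-cd}$ over a random rotation $U$, no member of $\Class(\Q)$ with more than one point satisfies~\eqref{eq:invariance} for the system $(UFU^\tr,UG)$.
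\end{theorem}

\begin{proof}
Put
\[
\delta=\frac{\omega}{2\kappa^2},\qquad\Sigma=\frac{\Pi}{\kappa^2},\qquad\Sigma_0=\Sigma+\delta I,\qquad\Sigma_1=\frac{F^\tr\Pi F}{\kappa^2}.
\]
Since $\|\Pi F\|_{\mathrm F}^2\le\kappa^2\rank\Pi$, the assumptions imply $\omega\le\kappa^2-1$, that is, $\kappa^{-2}\le1-2\delta$. Hence $\delta\le1/2$ and $\Sigma_0,\Sigma_1\preceq I$. Moreover, $\Sigma_0\succeq(1+\delta)\Sigma$ and $\Tr\Sigma_1\ge\Tr\Sigma_0+\delta d$.

Suppose that $\Poly\in\Class(\Q)$ has more than one point and satisfies~\eqref{eq:invariance} for the rotated system. Because $w$ is free, we may translate and scale so that $0\in\Poly$ and $\diam(\Poly)=1$. Then $h_\Poly\in\mathcal H(\Fan)$, where $\Fan$ consists of the vertex normal cones of $\Q$.

Put $\mathbb X=U^\tr\Poly$ and $\ell(S)=\E\,h_{\mathbb X}(S^{1/2}Z)$. Condition~\eqref{eq:invariance} implies that a translate of $\Pi F\mathbb X$ lies in $\Pi\mathbb X$. Taking Gaussian means of support functions and using (F3), we obtain
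\[
\ell(\Sigma_1)\ \le\ \ell(\Sigma)\ \le\ (1+\delta)^{-1/2}\,\ell(\Sigma_0)\ \le\ (1-\delta/4)\,\ell(\Sigma_0).
\]
As $\mathbb X$ contains a segment of length one, $\ell(\Sigma_0)\ge\ell(\delta I)\ge\sqrt{\delta/(2\pi)}$. Therefore,
\[
\Phi_U\bigl(\Sigma_0^{1/2}Z,\Sigma_1^{1/2}Z\bigr)\ \ge\ \ell(\Sigma_0)-\ell(\Sigma_1)\ \ge\ \delta^{3/2}/11.
\]
Choose $c=\min\{c_0^2\delta^4,c_0\delta^2/2\}$. For large $d$, Theorem~\ref{thm:comparison}(i) and Markov's inequality bound the probability of this event by $11\delta^{-3/2}e^{-c_0\delta^2d}\le e^{-cd}$.
\end{proof}

\begin{example}[A deadbeat system]
Let $d$ be even, let $\rank G\le d/4$, and let
\[
F=\begin{pmatrix}0&2I_{d/2}\\0&0\end{pmatrix}.
\]
Then $F^2=0$. The cross-polytope with the $2d$ vertices $\pm2e_i$ and $\pm e_{d/2+i}$, $i\le d/2$, is invariant under the input $u=0$. On the other hand,
\[
\|\Pi F\|_{\mathrm F}^2-\rank\Pi\ \ge\ (2d-4\rank G)-(d-\rank G)\ \ge\ d/4.
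\]
By Theorem~\ref{thm:invariance}, a template whose class contains a control invariant set with more than one point for every rotation of this system has $2^{\Omega(d^2)}$ vertices. This holds even if the inputs are unconstrained.

The bound is attained. The ellipsoid $\mathbb E=\{(x_1,x_2)\mid\|x_1\|^2/16+\|x_2\|^2\le1\}$ contains $\B$, has diameter $8$, and satisfies $F\mathbb E\subseteq\frac12\mathbb E$. For every $U$, the template from~\eqref{eq:upper} with $\epsilon=1/32$ has a member $\Poly$ with $\frac34U\mathbb E\subseteq\Poly\subseteq\frac54U\mathbb E$. It satisfies $UFU^\tr\Poly\subseteq\frac58U\mathbb E\subseteq\Poly$.
\end{example}

\begin{example}[A threshold at norm one]
Let $G=0$ and fix $0<\eta<1$. The convex hull of an $\eta$-net of $\B$ lies between $(1-\eta)\B$ and $\B$. Thus, one polytope with $2^{O(d)}$ vertices is invariant for all $F$ with $\|F\|\le1-\eta$. In contrast, Theorem~\ref{thm:invariance} applies to $1+\eta$ times the shift matrix. A template that serves all nilpotent matrices with $\|F\|\le1+\eta$ therefore has $2^{\Omega(d^2)}$ vertices.
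\end{example}

\subsection{Adversarial Convex Bodies}

Following~\cite{HMV}, a set that attains the supremum in $\gamma(\Q)$ is called adversarial. That paper asks whether such a set can be chosen polyhedral, and whether its dimension or combinatorial complexity can be bounded. To obtain lower bounds, we first show that simple targets do not cause the quadratic exponent.

\begin{theorem}\label{thm:simple}
For every $0<\epsilon<1$ there is a constant $C$ such that, for all $d,N\ge2$, there is a template $\Q\subseteq\R^d$ with $\nv(\Q)\le(Nd)^{Cd}$ whose class approximates every polytope $\Y$ with at most $N$ vertices within $\epsilon\diam(\Y)$.
\end{theorem}

\begin{proof}
Put $\eta=\epsilon/4$ and $\beta=\eta/(12N\sqrt d)$. We first find matrices $\Gamma_1,\dots,\Gamma_m\in\R^{j\times d}$ with $\|\Gamma_i\|\le\sqrt d$ such that, for every $y\in\R^d$,
\begin{equation}\label{eq:JL}
\bigl|\,\|\Gamma_iy\|^2-\|y\|^2\bigr|\ \le\ \eta\|y\|^2\qquad\text{for all but at most $\beta m$ indices $i$}.
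\end{equation}
Choose all entries independently and uniformly from $\{\pm j^{-1/2}\}$. For a fixed unit vector $y$, a deviation larger than $\eta/2$ has probability at most $2e^{-c''\eta^2j}$, where $c''>0$ is absolute~\cite{Achlioptas}. This is at most $\beta/2$ for some $j=O(\eta^{-2}\log(1/\beta))$. By Hoeffding's inequality, more than $\beta m$ indices show such a deviation with probability at most $e^{-m\beta^2/2}$. The function $\|\Gamma_iy\|^2$ is $2d$-Lipschitz on the unit sphere. A union bound over an $\eta/(4d)$-net therefore gives~\eqref{eq:JL} for some $m=O(\beta^{-2}d\log(d/\eta))$.

Let $\mathbb S$ be an $\eta$-net of the ball of radius $2$ in $\R^j$ with at most $(5/\eta)^j$ points. Apply Lemma~\ref{lem:zonotope} to $\mathbb D=\bigcup_i\Gamma_i^\tr(\mathbb S-\mathbb S)$. Since $|\mathbb D|\le m(5/\eta)^{2j}\le(Nd)^C$, the resulting template has the stated size.

Let $\Y=\conv(x_1,\dots,x_N)\subseteq\B$ have diameter one. Let $s_{il}\in\mathbb S$ be a point nearest to $\Gamma_ix_l$, and put
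\[
\Poly\ =\ \frac1m\sum_{i=1}^m\Gamma_i^\tr\conv(s_{i1},\dots,s_{iN})\ \in\ \Class(\Q).
\]
For a unit vector $u$, we have $h_\Poly(u)=\frac1m\sum_i\max_ls_{il}^\tr\Gamma_iu$. All but at most $4N\beta m$ indices satisfy the inequality in~\eqref{eq:JL} simultaneously for the vectors $u$, $x_l$, and $x_l\pm u$. For these indices, polarization gives $|(\Gamma_ix_l)^\tr\Gamma_iu-x_l^\tr u|\le\eta$. Moreover, $\|s_{il}-\Gamma_ix_l\|\le\eta$ and $\|\Gamma_iu\|\le2$. The $i$-th term thus differs from $h_\Y(u)$ by at most $3\eta$. Every other term differs from it by at most $3\sqrt d$. Altogether,
\[
|h_\Poly(u)-h_\Y(u)|\ \le\ 3\eta+12N\beta\sqrt d\ =\ \epsilon.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:adversary}
There is $c>0$ such that, for all sufficiently large $d$, some template $\Q\subseteq\R^d$ has $\gamma(\Q)>0.35$, although its class approximates within $0.02\diam(\Y)$ every $\Y\in\mathfrak C^d$ that has dimension at most $cd$ or at most $e^{cd}$ extreme points. In particular, none of these sets is adversarial for $\Q$.
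\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:simple} with $\epsilon=0.01$ and $N=\lceil201^{cd}\rceil$. By (F1), a set of dimension at most $cd$ and diameter one is within $0.01$ of the convex hull of $N$ of its points. This gives the approximation statement. For small $c$ and large $d$, Theorem~\ref{thm:threshold} gives $(Nd)^{Cd}<\nv^\star(d,0.35)$, because $0.35<\sqrt2/4$.
\end{proof}

In the other direction, Helly's theorem bounds the complexity of an adversarial body in terms of the facet matrix.

\begin{proposition}
Every template $\Q=\Poly(A,b)$ with $A\in\R^{n\times d}$ has an adversarial polytope with at most $n+1$ vertices.
\end{proposition}

\begin{proof}
We may assume that $\gamma(\Q)>0$. For $0<t<\gamma(\Q)$, choose $\Y\subseteq\B$ of diameter one whose distance from the class exceeds $t$. By Lemma~\ref{lem:equivalence}, the sets
\[
\{c\in\mathbb K(A,b)\mid|h_{\Poly(A,c)}(u)-h_\Y(u)|\le t\},\qquad\|u\|=1,
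\]
are closed and convex, and they have no common point. Those with $u=A_i^\tr/\|A_i\|$ have a bounded intersection. By compactness and Helly's theorem, some $n+1$ of them have no common point.

Take the convex hull of support points of $\Y$ in these $n+1$ directions. It has the same support values in these directions, so its distance from the class is at least $t$. Its diameter is at most one. Let $t\to\gamma(\Q)$ and pass to a convergent subsequence of these polytopes. The limit is not a point, because points belong to the class, and so it is adversarial.
\end{proof}

\subsection{Open Problem: The Number of Facets}

A polytope with $n$ facets has at most $n^d$ vertices. Below the threshold, Theorem~\ref{thm:threshold} therefore gives only $n\ge2^{\Omega(d)}$, while the zonotope behind~\eqref{eq:upper} has $2^{O(d^2)}$ facets. We do not know the correct order of $\log n$. The behavior of $\nv^\star(d,\epsilon)$ at $\epsilon=\sqrt2/4$ also remains open.

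\section{Conclusion}

Universal Minkowski classes exist in every dimension~\cite{HMV}, but for every fixed accuracy below $\sqrt2/4$ their templates need $2^{\Theta(d^2)}$ vertices. Affine maps and libraries of size $\exp(e^{cd})$, for small $c$, do not remove this cost. The same exponent appears when a fixed template is only asked to provide an invariant set for each rotation of a deadbeat system. Smaller templates must therefore use prior information. This can be knowledge of the system, or a bound on the complexity of the target sets as in Theorem~\ref{thm:simple}.

\end{document}
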